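# Look twice, learn more: Sharp risk constants for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on smooth convex losses, the stochastic gradient method (SGM) run for many epochs is strictly more sample efficient in the worst case than every method that computes one gradient per example. For $L$-Lipschitz losses and a minimizer of norm at most $D$, the classical single-pass bound on the excess risk is $DL/\sqrt n$. We prove that SGM with weight decay attains $(1/2+o(1))DL/\sqrt n$, and that no learner does better.

We also find the exact price of regularizing by training time alone. With small steps and the best stopping time, SGM has an explicit constant $\kappa\approx0.587$, and its worst trajectory follows a logarithmic spiral. With one gradient per example, the constant is at least $0.657$.

## 1 Introduction

SGM is usually run for many epochs, but its classical theory covers only the first. Suppose that the losses are convex and $L$-Lipschitz, and that the population risk has a minimizer of norm at most $D$. Then one pass over $n$ examples has expected excess risk at most $DL/\sqrt n$ [13].

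Hardt, Recht and Singer [10, Proposition 5.4] used stability to go past the first epoch. For smooth losses and $T$ steps they obtained the bound $\sqrt{2+n/T}\cdot DL/\sqrt n$. This shows that further epochs do little harm, but it never drops below the single-pass bound. They remarked that several passes might in fact do better.

Both bounds have the optimal order. The comparison therefore concerns the leading constant, whose square determines how much data is needed. Is it worth looking at an example twice? If so, is a short training time the best way to keep the extra epochs from overfitting? We arrive at the following answer.

> *On smooth convex losses, SGM with many epochs beats every single-pass method. Weight decay makes it optimal among all learners, while early stopping falls short.*

### 1.1 Our contributions

We write the worst-case excess risk as $C\cdot DL/\sqrt n$ for large $n$, so that error $\epsilon$ requires about $C^2D^2L^2/\epsilon^2$ examples.

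| Method | $C$ | $C^2$ | Source |
|---|---|---|---|
| Averaged SGM, many epochs | $\le\sqrt2$ | $\le2$ | [10] |
| Averaged SGM, one pass | $\le1$ | $\le1$ | [13] |
| Any method using one gradient per example | $\ge0.657$ | $\ge\ln3-\frac23$ | Theorem 5.3 |
| SGM with small steps, best stopping time | $=\kappa\approx0.587$ | $\approx0.345$ | Theorem 4.1 |
| SGM with weight decay | $=1/2$ | $=1/4$ | Theorems 3.2, 5.2 |
| Any learner | $\ge1/2$ | $\ge1/4$ | Theorem 5.2 |

In Section 2 we apply stability to the loss minus its tangent plane at the optimum. This makes the stability term negligible and leaves a linear term that we can treat exactly.

Section 3 analyzes weight decay, which saves a factor of four in data over the classical guarantee. Section 4 shows that early stopping needs about 38% more data than weight decay. That result concerns individual iterates and small constant step sizes.

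Section 5 proves the lower bounds for arbitrary learners and for single-pass methods. All worst cases are taken over every dimension, and our hard problems have dimension much larger than $n$.

### 1.2 Related work

The order $DL/\sqrt n$ is optimal [1, 13], and stability shows that regularized empirical risk minimization attains it [4, 17]. We know of no published guarantee for this class with a constant below one.

The closest recent work is by Grimmer and Shen [9]. For smooth objectives and fresh gradients of variance $\sigma^2$, they show that the final iterate under the best step sizes has worst-case error $(1-o(1))\sigma D/\sqrt n$. Their lower bound is specific to that iterate and uses noise that changes over time. Without smoothness, the constant one is optimal for methods that see $n$ subgradients [7].

Several passes are known to improve on single-pass SGM for certain kernel regression problems [14] and on particular instances [16]. On a fixed strongly convex problem, one pass is already asymptotically efficient [8, 15]. Our separation is a minimax statement, and it applies to every way of using one gradient per example. Early stopping and ridge regularization were compared for least squares in [2].

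We borrow several ideas:

- The self-bounding property of smooth losses is used in stability arguments in [12, 21].
- The inequality behind Lemma 3.1 is the tight bound for one proximal step [22].
- The comparison of empirical and population trajectories comes from [3], and Section 4 is in the spirit of performance estimation [6].
- Theorem 5.2 uses random spherical codes [19] and soft covering [23].
- Theorem 5.3 tracks the correlation with a hidden direction, as in [5, 20].

## 2 Stability of the centered loss

A *problem* consists of a dimension $d$, a distribution over examples $z$, and losses $f(\cdot\,;z)$ on $\mathbb R^d$ that are convex, $L$-Lipschitz and $\beta$-smooth. We require that the risk $R[w]=\mathbb E_zf(w;z)$ has a minimizer $w_\star$ with $\|w_\star\|\le D$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, let $R_S[w]=\frac1n\sum_if(w;z_i)$.

A *learner* $A$ is any randomized map from the $n$ functions $f(\cdot\,;z_i)$ to $\mathbb R^d$. Its *risk constant* is
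$$
C_n(A)=\frac{\sqrt n}{DL}\,\sup_{\text{problems}}\big(\mathbb E R[A(S)]-R[w_\star]\big).
$$
A *single-pass method* is a learner that, for $i=1,\dots,n$, chooses a point and sees only the gradient of $f(\cdot\,;z_i)$ there. It may adapt to earlier answers and has unlimited time and memory.

SGM with step size $\alpha$ and weight decay $\mu\ge0$ is the iteration
$$
w_0=0,\qquad w_{k+1}=(1-\alpha\mu)w_k-\alpha\nabla f(w_k;z_{i_k}),
$$
where the indices $i_k$ are independent and uniform on $\{1,\dots,n\}$.

Asymptotic notation refers to $n\to\infty$ with $D,L,\beta$ fixed. In all lemmas and proofs we rescale the parameters and the loss so that $D=L=1$.

Define the *centered loss*
$$
b(w;z)=f(w;z)-f(w_\star;z)-\langle\nabla f(w_\star;z),w-w_\star\rangle\ge0.
$$
Its population mean is the excess risk $R[w]-R[w_\star]$. Its sample mean is
$$
B_S(w)=R_S[w]-R_S[w_\star]+\langle\zeta,w-w_\star\rangle,\qquad\zeta=-\nabla R_S[w_\star].\tag{2.1}
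$$
Note that $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le1/n$.

**Lemma 2.1.** *Suppose that $\alpha\le\min\{1/(\beta+\mu),1/\sqrt n\}$ and $\min\{\alpha T,1/\mu\}\le2\sqrt n$. Then every fixed convex combination $\bar w$ of $w_0,\dots,w_T$ satisfies*
$$
\sqrt{\mathbb ER[\bar w]-R[w_\star]}\le\sqrt{\mathbb EB_S(\bar w)}+\sqrt{12\beta/n}.
$$

*Proof.* Replace $z_i$ by a fresh example, keep the same indices, and mark the new iterates with primes. Each update is $(1-\alpha\mu)$ times a gradient update of step size at most $1/\beta$, and such a gradient update is nonexpansive [10, Lemma 3.7]. A visit to index $i$ adds at most $2\alpha$ to the distance between the runs. Hence
$$
\|w_k-w_k'\|\le2\alpha\sum_{j<k}(1-\alpha\mu)^{k-1-j}\,\mathbf 1[i_j=i].
$$
The right side has mean at most $4/\sqrt n$ and variance at most $8/n$. Thus $\mathbb E\|\bar w-\bar w'\|^2\le24/n$.

Since $b$ is nonnegative and $\beta$-smooth, $\|\nabla b\|^2\le2\beta b$. So $\sqrt b$ is $\sqrt{\beta/2}$-Lipschitz. Now let $i$ be uniformly random. Then $\mathbb Eb(\bar w';z_i)$ is the expected excess risk, while $\mathbb Eb(\bar w;z_i)=\mathbb EB_S(\bar w)$. The triangle inequality in $L^2$ gives the claim. ∎

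Excess risks are of order $n^{-1/2}$, so the last term does not affect the leading constant. It remains to bound $\mathbb EB_S$.

We also need some standard facts about optimization error. Let $\Phi$ be convex and let $w_{k+1}=w_k-\alpha g_k$, where $g_k$ has conditional mean $\nabla\Phi(w_k)$. For any $v$ determined by time $k$, expanding $\|w_{l+1}-v\|^2$ and summing gives
$$
\frac1m\sum_{l=k}^{k+m-1}\mathbb E\Phi(w_l)\le\mathbb E\Phi(v)+\frac{\mathbb E\|w_k-v\|^2}{2\alpha m}+\frac\alpha{2m}\sum_{l=k}^{k+m-1}\mathbb E\|g_l\|^2.\tag{2.2}
$$
The next two lemmas are proved in the appendix. The first follows Shamir and Zhang [18].

**Lemma 2.2.** *Suppose also that $\|g_k\|\le G$. Let $1\le\ell\le m\le T+1$, and let $\bar w$ be the average of $w_{T-\ell+1},\dots,w_T$. For every fixed $v$,*
$$
\mathbb E\Phi(\bar w)\le\Phi(v)+\frac{\mathbb E\|w_{T-m+1}-v\|^2}{2\alpha m}+\frac{\alpha G^2}2\Big(2+\ln\frac m\ell\Big).
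$$

**Lemma 2.3.** *Let $\mu=0$, $\alpha=\eta/\sqrt n$ and $t_k=k\eta/n$. Let $\omega$ be the gradient flow*
$$
\dot\omega=-\sqrt n\,\nabla R_S[\omega],\qquad\omega(0)=0.\tag{2.3}
$$
*For every sample $S$, the iterates of SGM satisfy $\mathbb E\|w_k-\omega(t_k)\|^2\le2\eta t_k$.*

## 3 Weight decay

By (2.1), minimizing $R_S[w]+\frac\mu2\|w\|^2$ amounts to one proximal step on $B_S$ from the random point $\zeta/\mu$. We first bound the effect of such a step.

**Lemma 3.1.** *Let $B\ge0$ be a random differentiable convex function with $B(w_\star)=0$. Let $x$ be a random vector with $\mathbb Ex=0$ and $\mathbb E\|x\|^2\le1$. Let $v$ minimize $\Phi(w)=B(w)+\frac\mu2\|w-x\|^2$. Then $\mathbb E\|v\|^2\le2$, and every random $w$ with $\mathbb E[\Phi(w)-\Phi(v)]\le\Delta$ satisfies*
$$
\sqrt{\mathbb EB(w)}\le\sqrt{\mu/2}+\sqrt{2\Delta}.
$$

*Proof.* We have $\nabla B(v)=\mu(x-v)$, so convexity gives
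$$
0\le B(v)\le\mu\langle x-v,v-w_\star\rangle\le\frac\mu4\|x-w_\star\|^2.
$$
Since $x$ is centered, $\mathbb E\|x-w_\star\|^2\le2$. Therefore $\mathbb EB(v)\le\mu/2$.

The display also places $v$ in the ball with diameter $[x,w_\star]$. Hence $\|v\|^2\le\|x\|^2+\|w_\star\|^2$ and $\|v-x\|\le\|x-w_\star\|$.

Strong convexity gives $\mathbb E\|w-v\|^2\le2\Delta/\mu$, and expanding the squares gives
$$
B(w)\le B(v)+\Phi(w)-\Phi(v)+\mu\|v-x\|\,\|w-v\|.
$$
By Cauchy–Schwarz, $\mathbb EB(w)\le\mu/2+\Delta+2\sqrt{\mu\Delta}\le(\sqrt{\mu/2}+\sqrt{2\Delta})^2$. ∎

**Theorem 3.2.** *Run SGM for $T\ge n$ steps with $\mu=L/(D\sqrt n)$ and $\alpha=D/(L\sqrt T)$, and assume that $\alpha\le1/(\beta+\mu)$. The average $\bar w$ of the last $\ell$ iterates satisfies*
$$
\sqrt{\mathbb ER[\bar w]-R[w_\star]}\le\sqrt{\frac{DL}{2\sqrt n}}+\sqrt{\frac{DL}{\sqrt T}\Big(10+4\ln\frac{T+1}\ell\Big)}+\sqrt{\frac{12\beta D^2}n}.
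$$
*In particular, $C_n\le1/2+o(1)$ for the average of all iterates if $T/n\to\infty$, and for the last iterate if $T/(n\ln^2T)\to\infty$.*

*Proof.* Take $B=B_S$ and $x=\zeta/\mu$ in Lemma 3.1. Up to an additive constant, $\Phi(w)=R_S[w]+\frac\mu2\|w\|^2$, so SGM takes stochastic gradient steps on $\Phi$. By induction $\mu\|w_k\|\le1$, so these gradients have norm at most $2$.

Conditionally on $S$, apply Lemma 2.2 with $m=T+1$ and $v$ the minimizer of $\Phi$. Since $\mathbb E\|v\|^2\le2$, we may take
$$
\Delta=\frac1{\sqrt T}\Big(5+2\ln\frac{T+1}\ell\Big).
$$
Lemmas 3.1 and 2.1 complete the proof. ∎

Together with Theorem 5.3, this shows that a number of epochs independent of $n$ suffices to beat all single-pass methods. If we depart from SGM and use variance reduction [8, 11], even a few second looks are enough.

**Proposition 3.3.** *There is a learner with $C_n\le1/2+o(1)$ that computes two gradients on $\lceil n^{3/4}\rceil$ examples and one gradient on each of the others.*

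*Proof.* Let $m=\lceil n^{3/4}\rceil$ and $B=R-R[w_\star]$. By (2.2), one averaged pass over $m$ examples yields $\tilde w$ with $\mathbb EB(\tilde w)\le m^{-1/2}$.

Let $\bar g$ be the mean gradient at $\tilde w$ of the next $n-2m$ examples. Put $\mu=(n-2m)^{-1/2}$ and $x=(\nabla R[\tilde w]-\bar g)/\mu$, and define $\Phi$ and $v$ as in Lemma 3.1.

Starting from zero, use each of the last $m$ examples $z$ for one step of size $\alpha=m^{-1/4}$ with
$$
\begin{aligned}
g_k&=\nabla f(w_k;z)-\nabla f(\tilde w;z)+\bar g+\mu w_k\\
&=\nabla b(w_k;z)-\big(\nabla b(\tilde w;z)-\nabla R[\tilde w]\big)+\mu(w_k-x).
\end{aligned}
$$
This is unbiased for $\nabla\Phi(w_k)$. Using $\|\nabla b\|^2\le2\beta b$, we get $\mathbb E\|g_k\|^2\le6(\beta+\mu)(\mathbb E\Phi(w_k)+m^{-1/2})$. By (2.2), the mean $a$ of $\mathbb E\Phi(w_k)$ over $k<m$ satisfies
$$
a\le\mathbb E\Phi(v)+\frac1{\alpha m}+3(\beta+\mu)\alpha\,(a+m^{-1/2}).
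$$
Also $\mathbb E\Phi(v)\le\mathbb E\Phi(w_\star)\le\mu=O(m^{-1/2})$. Hence $a-\mathbb E\Phi(v)=O(m^{-3/4})=o(n^{-1/2})$. Apply Lemma 3.1 to the average iterate. ∎

## 4 Early stopping

We now remove weight decay, so that only the training time controls overfitting. Let $\theta\approx0.3578$ be the root in $(0,\pi/6)$ of
$$
\ln(\sin\theta\cos2\theta)+(\pi/2-3\theta)\cot\theta=0.\tag{4.1}
$$
The left side decreases strictly from $+\infty$ to $-\ln4$, so the root is unique. Define
$$
t_0=\cos2\theta\tan\theta,\qquad\tau=t_0\,e^{(\pi-6\theta)\cot2\theta}\approx0.886,\qquad\kappa=\tau\cos^2\theta\cos2\theta\approx0.587.
$$

**Theorem 4.1.** *Run SGM with $\mu=0$ and $\alpha=\eta D/(L\sqrt n)$, where $\eta=\eta(n)$.*

1. *If $\eta\ln n\to0$, then for some $T=(\tau+o(1))n/\eta$ the last iterate has $C_n\le\kappa+o(1)$.*
2. *If $\eta\to0$, then for each $n$ there is a single problem on which*
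$$
\inf_{k\ge0}\ \mathbb ER[w_k]-R[w_\star]\ge(\kappa-o(1))\frac{DL}{\sqrt n}.
$$

### 4.1 Proof idea

With small steps, SGM follows the flow (2.3). By (2.1), its centered loss is the optimization gap plus the distance moved along the noise $\zeta$. Convexity ties the first term to the shape of the trajectory, and stability limits how fast the second can grow.

This leaves a concave variational problem over paths. Its solution moves along the noise at full speed until time $t_0$, and then spirals around $w_\star$. We then build a loss whose flow traces this path.

### 4.2 The extremal trajectory

Identify the Euclidean plane with $\mathbb C$, and let
$$
q=\frac1{\cos2\theta}\approx1.325,\qquad p=iq\sin\theta\,e^{i\theta}=\frac{1-q+i\tan2\theta}2.
$$
Define a curve $\gamma=Y+iX$ and a weight $M$ on $[0,\tau]$ by
$$
\gamma(t)=\begin{cases}1+(i-\tan2\theta)\,t,&t\le t_0,\\ \gamma(t_0)\,(t/t_0)^p,&t\ge t_0,\end{cases}
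\qquad
M(t)=\begin{cases}Kt/Y(t),&t\le t_0,\\ (t/\tau)^q,&t\ge t_0,\end{cases}
$$
where $K>0$ makes $M$ continuous.

We have $Y(t_0)=\cos2\theta$ and $\gamma(t_0)=t_0e^{i\theta}/\sin\theta$. At $t_0$, both pieces give $\dot\gamma=iqe^{2i\theta}$ and $\dot M/M=q/t_0$. So $\gamma$ and $M$ are continuously differentiable. The weight $M$ increases from $0$ to $1$. The argument of $\gamma$ increases from $0$ to $\pi/2-2\theta$, so $Y>0$.

On $[t_0,\tau]$, put $\psi=\pi/2-2\theta-\arg\gamma$. Since $(\operatorname{Re}p-1)/\operatorname{Im}p=-\cot\theta$, equation (4.1) gives
$$
|\gamma|=\frac tq\,e^{\psi\cot\theta},\qquad\dot\gamma=\frac{p\gamma}t=-\sin\theta\;e^{\psi\cot\theta}\,e^{-i(\theta+\psi)}.\tag{4.2}
$$

**Lemma 4.2.** *The following hold, with second derivatives taken away from $t_0$.*

1. *$\ddot\gamma=0$ before $t_0$, and $\ddot\gamma$ is a negative multiple of $i\gamma$ after $t_0$. In particular, $\langle\ddot\gamma,\gamma\rangle=0$.*
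2. *$2\frac d{dt}(M\dot\gamma)+\ddot M\gamma=i\lambda$, where $\lambda\ge0$ before $t_0$ and $\lambda=0$ after $t_0$.*
3. *At time $\tau$, we have $2\dot\gamma+\dot M\gamma=i$ and $X-\langle\dot\gamma,\gamma\rangle=\kappa$.*

*Proof.* After $t_0$, we have $\ddot\gamma=p(p-1)\gamma/t^2$ and $p(p-1)=-\frac i2q\tan2\theta$. This gives the first claim.

Before $t_0$, we have $\dot M=K/Y^2$. The real part in the second claim is then $2\dot M\dot Y+\ddot MY=0$, and the imaginary part is $2\dot M+t\ddot M>0$. After $t_0$, the expression equals $(2p(p+q-1)+q(q-1))M\gamma/t^2$. This vanishes because $p+q-1=-\bar p$ and $2|p|^2=q(q-1)$.

Finally, $\gamma(\tau)=i\tau e^{-2i\theta}/q$ and $2p+q=qe^{2i\theta}$, so $(2p+q)\gamma(\tau)/\tau=i$. At time $\tau$ we also have $X=\tau\cos^22\theta$ and $\langle\dot\gamma,\gamma\rangle=-\tau\sin^2\theta\cos2\theta$. Their difference is $\kappa$. ∎

**Lemma 4.3.** *Let $\nu$ be a vector and $e:[0,\tau]\to\mathcal H$ a continuously differentiable path in a real Hilbert space. Suppose that $\|\nu\|\le1$, $\|e(0)\|\le1$, $\langle\nu,e(0)\rangle=0$ and $\langle\nu,e(t)\rangle\le t$ for all $t$. Then*
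$$
J(e):=\langle\nu,e(\tau)\rangle-\int_0^\tau\big(M\|\dot e\|^2+\dot M\langle\dot e,e\rangle\big)\,dt\le\kappa.
$$

*Proof.* Append a constant coordinate to $e$ and a different coordinate to $\nu$, so that $e(0)$ and $\nu$ become orthonormal. This changes neither $J$ nor $\langle\nu,e\rangle$.

Let $e_*=Ye(0)+X\nu$. By part 1 of Lemma 4.2, the integrand for $e_*$ is the derivative of $M\langle\dot\gamma,\gamma\rangle$. Hence $J(e_*)=\kappa$ by part 3.

Write $e=e_*+\rho$, so that $\rho(0)=0$. Expand $J$ and integrate the terms linear in $\rho$ by parts. The boundary terms cancel by part 3, and part 2 gives
$$
J(e)=\kappa+\int_0^{t_0}\lambda\,\langle\nu,\rho\rangle\,dt-\int_0^\tau\big(M\|\dot\rho\|^2+\dot M\langle\dot\rho,\rho\rangle\big)\,dt.
$$
The first integral is nonpositive, because $\langle\nu,\rho\rangle=\langle\nu,e\rangle-t\le0$ on $[0,t_0]$.

For the second, write $\rho=Y\chi$ and $P=Y(2M\dot Y+\dot MY)$. The real part of part 2 gives $\dot P=2M\dot Y^2+2\dot MY\dot Y$. Therefore
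$$
M\|\dot\rho\|^2+\dot M\langle\dot\rho,\rho\rangle=MY^2\|\dot\chi\|^2+\frac12\frac d{dt}\big(P\|\chi\|^2\big).
$$
We have $\chi(0)=0$, and $P(\tau)=0$ by part 3. So the second integral is nonnegative. ∎

### 4.3 Upper bound

*Proof of Theorem 4.1, part 1.* Let $\mathcal H$ be the space of square-integrable random vectors. Put $e(t)=\omega(t)-w_\star$ and $\nu=\sqrt n\,\zeta$, with $\omega$ as in (2.3).

Let $\bar\omega$ be the deterministic flow obtained by replacing $R_S$ with $R$. Since $\nabla R_S$ is monotone,
$$
\|\omega(t)-\bar\omega(t)\|\le\sqrt n\int_0^t\big\|\nabla R_S[\bar\omega(r)]-\nabla R[\bar\omega(r)]\big\|\,dr.
$$
The right side has $L^2$ norm at most $t$. As $\nu$ is centered, it is orthogonal in $\mathcal H$ to deterministic vectors. Hence $\langle\nu,e(t)\rangle_{\mathcal H}\le t$, and Lemma 4.3 applies.

Let $F(t)=\sqrt n\,\mathbb E[R_S[\omega(t)]-R_S[w_\star]]$. Convexity and the chain rule give
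$$
F\le-\langle\dot e,e\rangle_{\mathcal H},\qquad\dot F=-\|\dot e\|_{\mathcal H}^2.\tag{4.3}
$$
Thus $F(\tau)\le-\langle\dot e(t),e(t)\rangle_{\mathcal H}-\int_t^\tau\|\dot e\|_{\mathcal H}^2$ for each $t\le\tau$. Integrating against the probability density $\dot M$ yields
$$
\sqrt n\,\mathbb EB_S(\omega(\tau))=F(\tau)+\langle\nu,e(\tau)\rangle_{\mathcal H}\le J(e)\le\kappa.\tag{4.4}
$$

We now pass to SGM. Let $k=\lceil\tau n/\eta\rceil$, $m=\lceil n/\sqrt\eta\rceil$ and $T=k+m-1$, so that $t_T=\tau+O(\sqrt\eta)$. Lemma 2.3 and $\|\dot\omega\|\le\sqrt n$ give $\mathbb E\|w_k-\omega(\tau)\|^2=O(\eta)$. Conditionally on $S$, apply Lemma 2.2 with $\ell=1$ and $v=\omega(\tau)$. We obtain
$$
\sqrt n\,\mathbb E\big[R_S[w_T]-R_S[\omega(\tau)]\big]\le O(\sqrt\eta+\eta\ln m)=o(1).\tag{4.5}
$$

It remains to compare the linear terms in (2.1). By (4.3), $F$ is nonincreasing and $\int_0^\tau F\le1/2$, so $F(\tau)\le1/(2\tau)$. Since $B_S\ge0$, we also have $F(t)\ge-t$. Therefore
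$$
\|e(t_T)-e(\tau)\|_{\mathcal H}^2\le(t_T-\tau)\big(F(\tau)-F(t_T)\big)=o(1).
$$
With Lemma 2.3, this gives $\mathbb E\|w_T-\omega(\tau)\|^2=o(1)$, and so $\mathbb E\langle\nu,w_T-\omega(\tau)\rangle=o(1)$.

Adding this to (4.4) and (4.5) shows that $\sqrt n\,\mathbb EB_S(w_T)\le\kappa+o(1)$, uniformly over problems. Lemma 2.1 completes the proof. ∎

### 4.4 A problem on which no stopping time does better

Here and in Section 5 we construct losses with Lipschitz constant $1+3/\sqrt n$. Dividing by this factor makes them admissible. It changes the excess risk, and the effective step size of SGM, by a factor $1-o(1)$.

*Proof of Theorem 4.1, part 2.* Extend $\gamma$ past $\tau$ with constant velocity until $Y=0$, and from then on with velocity $i\sin^2\theta$. By (4.2), at all times $\sin^2\theta\le\dot X\le1$ and $-q\le\dot Y\le0$. Define the $2$-Lipschitz convex function
$$
\Psi(x,y)=\max_{0\le r\le\tau}\Big[(1-\dot X(r))\,|x|-\dot Y(r)\,|y|\Big].
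$$

At the point $(X(t),Y(t))$, the bracket equals $\langle i-\dot\gamma(r),\gamma(t)\rangle$. It is constant for $r\le t_0$. For $r>t_0$, Lemma 4.2 shows that its derivative in $r$ has the sign of $\arg\gamma(t)-\arg\gamma(r)$. So the maximum is attained at $r=\min\{t,\tau\}$, and for all $t$,
$$
V(t):=\Psi(X(t),Y(t))=(1-\dot X)X-\dot YY,\qquad\dot V=\dot X-|\dot\gamma|^2.\tag{4.6}
$$

Before $t_0$ we have $\dot V=1-q^2<0$. On $[t_0,\tau]$ we have $\dot X=|\dot\gamma|\sin(\theta+\psi)$ and
$$
|\dot\gamma|=\sin\theta\,e^{\psi\cot\theta}\ge\sin\theta+\psi\cos\theta\ge\sin(\theta+\psi),
$$
so $\dot V\le0$. After $\tau$, the derivative $\dot V$ is first zero and then positive. Hence $V\ge V(\tau)=\kappa$. The choice $r=\tau$ also gives $V\ge X\cos^2\theta$. Thus
$$
V(t)\ge\max\{\kappa,\ t\sin^2\theta\cos^2\theta\}.\tag{4.7}
$$

Let $u$ be the first coordinate vector of $\mathbb R^d$, let $w^\perp=w-\langle u,w\rangle u$, and put
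$$
R_0(w)=\frac{\Psi(\|w^\perp\|,\,1-\langle u,w\rangle)}{\sqrt n},\qquad R[w]=\min_v\Big\{R_0(v)+\frac\beta2\|v-w\|^2\Big\}.
$$
We use the standard properties of this Moreau envelope. It is convex, $\beta$-smooth and $(2/\sqrt n)$-Lipschitz, with minimum $R[u]=0$. It satisfies $R\ge R_0-2/(\beta n)$. Its gradient $g$ at $w$ is a subgradient of $R_0$ at $w-g/\beta$.

Let $f(w;z)=R[w]-\langle z,w\rangle$, where $z$ is a uniformly random signed coordinate vector orthogonal to $u$. Take $d=n^3+1$. With probability $1-o(1)$ the examples use distinct coordinates. Condition on such a sample. Then $\nu=n^{-1/2}\sum_iz_i$ is a unit vector.

Consider the path $\omega_0=X\nu+(1-Y)u$ and the vector $g_0=((1-\dot X)\nu+\dot Yu)/\sqrt n$. The function $w\mapsto\langle g_0,w-u\rangle$ lies below $R_0$, and by (4.6) it touches $R_0$ at $\omega_0$. So $g_0$ is a subgradient there. Moreover,
$$
\dot\omega_0=\nu-\sqrt n\,g_0,\qquad\dot\omega=\nu-\sqrt n\,g,\qquad\text{where }g=\nabla R[\omega].
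$$
Monotonicity of subgradients gives
$$
\langle g-g_0,\omega-\omega_0\rangle\ge\frac{\langle g-g_0,g\rangle}\beta\ge-\frac{\|g_0\|^2}{4\beta}\ge-\frac1{\beta n}.
$$
Hence $\|\omega(t)-\omega_0(t)\|^2\le2t/(\beta\sqrt n)$. Together with Lemma 2.3, this gives $\mathbb E\|w_k-\omega_0(t_k)\|\le o(1)\sqrt{t_k}$, uniformly in $k$.

Finally, (4.7) implies $\sqrt t=O(V(t))$. Therefore, uniformly in $k$,
$$
\sqrt n\,\mathbb ER[w_k]\ge(1-o(1))V(t_k)-o(1)\ge\kappa-o(1).
$$
Since $R\ge0$, removing the conditioning costs only a factor $1-o(1)$. ∎

## 5 Lower bounds

In this section we fix $n$ and let $d\to\infty$. The noise vectors $\xi$ are drawn from $N(0,I/d)$ and replaced by zero if their norm exceeds $1+1/\sqrt n$. They remain centered. The probability that any of the $n$ vectors is replaced tends to zero, so we may use exact Gaussians when estimating probabilities and bounded expectations.

We write $H_a(x)=\min_v\{a|v|+\frac\beta2(x-v)^2\}$ for the Huber function. It satisfies $H_a(x)\ge a|x|-a^2/(2\beta)$, with equality when $|x|\ge a/\beta$.

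### 5.1 A hidden direction

Let $u$ be uniform on the unit sphere. For a fixed unit vector $v$, the variable $\langle u,v\rangle^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{d-1}2)$. Hence
$$
\mathbb P\{|\langle u,v\rangle|\ge t\}\le(1-t^2)^{(d-1)/2}.\tag{5.1}
$$

Suppose that we observe $y=su+\xi$ with $\xi\sim N(0,I/d)$. For small fixed $\varepsilon>0$, call $(u,y)$ *typical* if both $\|y\|^2/(1+s^2)$ and $\|y-su\|^2$ are within $\varepsilon$ of one. This fails with probability $e^{-\Omega(d)}$.

The density of $y$ given $u$, relative to $Q=N(0,(1+s^2)I/d)$, is
$$
(1+s^2)^{d/2}\exp\Big(\frac d2\Big(\frac{\|y\|^2}{1+s^2}-\|y-su\|^2\Big)\Big).
$$
Let $\Lambda(u,y)$ equal this density on typical pairs and zero elsewhere. Then
$$
\Lambda\le(1+s^2)^{d/2}e^{\varepsilon d}.\tag{5.2}
$$

Let $w^\perp=w-\langle u,w\rangle u$, and define the *alignment* $r(w)=|\langle u,w\rangle|/\|w^\perp\|$, with $r(0)=0$.

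**Lemma 5.1.** *Fix $s\ge0$ and $\delta>0$. Uniformly over randomized functions $w$ of $y$, we have $\mathbb P\{r(w)>s+\delta\}\le e^{-\Omega(d)}$.*

*Proof.* If $y$ were drawn from $Q$ independently of $u$, then (5.1) would bound the probability by $(1+(s+\delta)^2)^{-(d-1)/2}$. On typical pairs, changing the measure costs at most the factor (5.2). For small $\varepsilon$, the product is exponentially small. ∎

### 5.2 Arbitrary learners

We hide the optimum in a random code whose rate is just above the capacity of the sample. The posterior mean then has norm about $1/\sqrt2$, and no codeword has correlation much above $1/\sqrt2$ with its direction.

**Theorem 5.2.** *Every learner satisfies $C_n(A)\ge1/2-O(n^{-1/2})$.*

*Proof.* Let $u_1,\dots,u_N$ be independent uniform unit vectors, where $N=\lceil2^{d/2}e^{2\varepsilon d}\rceil$. Let $W$ be their convex hull, and let $u$ be one of them chosen uniformly. Put $a=1/\sqrt n$ and $\rho=1-a/\beta$, which is positive for large $n$. Define
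$$
f(w;z)=H_a\big(\operatorname{dist}(w,\rho W)\big)-\langle z,w\rangle,\qquad z=au+\xi.
$$
The first term is the Moreau envelope of $a\operatorname{dist}(\cdot,\rho W)$, so it is convex and $\beta$-smooth.

If $\rho v$ is the projection of $w$ onto $\rho W$, then
$$
R[w]\ge a\|w-\rho v\|-\frac{a^2}{2\beta}-a\langle u,w\rangle\ge-a\rho\langle u,v\rangle-\frac{a^2}{2\beta}.
$$
Also $R[u]=-a\rho-a^2/(2\beta)$. So $u$ is a minimizer, and
$$
R[w]-R[u]\ge a\rho\,(1-\langle u,v\rangle).\tag{5.3}
$$

Reveal $u_1,\dots,u_N$ to the learner. With exact Gaussian noise, the statistic $y=n^{-1/2}\sum_iz_i$ is sufficient for $u$, and it has the law of Section 5.1 with $s=1$. Thus the point $v\in W$ obtained from the learner's output is a randomized function of $y$ and the code. Changing the measure gives
$$
\mathbb E\langle u,v\rangle\le e^{-\Omega(d)}+\mathbb E_Q\Big\langle\frac1N\sum_j\Lambda(u_j,y)u_j,\ v\Big\rangle,
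$$
where under $\mathbb E_Q$ the vector $y\sim Q$ is independent of the code.

Given $y$, the summands are independent with a common mean $m(y)$. By (5.2) and $\mathbb E_Q\Lambda\le1$, their average has mean squared deviation at most $2^{d/2}e^{\varepsilon d}/N\le e^{-\varepsilon d}$ from $m(y)$.

By rotational symmetry, $m(y)$ is parallel to $y$. Typical pairs have $|\langle u,y\rangle|\le1+3\varepsilon/2$ and $\|y\|^2\ge2-2\varepsilon$. Hence
$$
\mathbb E_Q\|m(y)\|\le\frac{1+3\varepsilon/2}{\sqrt{2-2\varepsilon}},\qquad\langle m(y),v\rangle\le\|m(y)\|\max_j\frac{|\langle u_j,y\rangle|}{\|y\|}.
$$
Given $y$, a union bound and (5.1) show that the maximum exceeds $\sqrt{1-e^{-6\varepsilon}/2}$ with probability $O(e^{-\varepsilon d})$.

Letting $d\to\infty$ and then $\varepsilon\to0$, our upper bound on $\mathbb E\langle u,v\rangle$ tends to $1/2$. By (5.3), the worst-case expected excess risk is at least $a\rho/2$. Rescaling the loss gives the theorem. ∎

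### 5.3 Single-pass methods

We now place the optimum at the end of a narrow valley that points in a hidden direction. Substantial progress requires alignment above $\sqrt2$. Gradients become more informative as the alignment grows, but $n$ of them are not enough.

**Theorem 5.3.** *Every single-pass method satisfies*
$$
C_n(A)\ge\sqrt{\ln3-2/3}-O(n^{-1/2}).
$$

*Proof.* Fix $c>0$ with $c^2<\ln3-2/3$, and let $a=c/\sqrt n$. For a uniform unit vector $u$, define
$$
R[w]=H_a(1-\langle u,w\rangle)+H_{\sqrt2a}(\|w^\perp\|),\qquad f(w;\xi)=R[w]+\langle\xi,w\rangle.
$$
The two terms of $R$ act on orthogonal subspaces. So $R$ is convex, $\beta$-smooth and $\sqrt3a$-Lipschitz, with minimum $R[u]=0$. Furthermore,
$$
r(w)\le\sqrt2\quad\Longrightarrow\quad R[w]\ge a-\frac{3a^2}{2\beta}.\tag{5.4}
$$
Write $\hat w=w/\|w\|$, with $\hat0=0$. When $r(w)$ is finite, differentiation gives
$$
\nabla R[w]=g\,u+h\,\hat w,\qquad|g|\le a\big(1+\sqrt2\,r(w)\big),\qquad|h|\le\sqrt2a\sqrt{1+r(w)^2}.\tag{5.5}
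$$

For small $\delta>0$, define
$$
s_0=0,\qquad s_{k+1}^2=s_k^2+a^2\big(1+\sqrt2(s_k+\delta)\big)^2.
$$
Let $I(s)=\int_0^s2x(1+\sqrt2x)^{-2}dx$. Then
$$
I(s_{k+1})-I(s_k)\le\frac{s_{k+1}^2-s_k^2}{(1+\sqrt2s_k)^2}\le\frac{c^2(1+\sqrt2\delta)^2}n.
$$
Since $I(\sqrt2)=\ln3-2/3>c^2$, we can choose $\delta$ so that $s_n+\delta\le\sqrt2$.

Fix the method's private randomness. Let $w_k$ be the point it chooses after $k$ answers, so that $w_n$ is its output. Say that a *violation* occurs if $r(w_k)>s_k+\delta$ for some $k\le n$. By (5.4), it suffices to show that the probability of a violation tends to zero as $d\to\infty$.

*Rounding.* Modify the answers as follows. Before the first violation, round the coefficients $g,h$ in (5.5) toward zero to multiples of $1/d$. From the first violation on, set both to zero.

Rounding shifts the mean of an answer by at most $2/d$. Under noise $N(0,I/d)$, this is a total variation distance of $O(d^{-1/2})$. Coupling the two processes up to the first violation shows that their violation probabilities differ by $O(n/\sqrt d)$.

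*A fixed coefficient sequence.* In the modified process, the sequence $(g_j,h_j)_{j<n}$ lies in a deterministic set of size $d^{O(n)}$. By (5.5), this set can be chosen so that each member satisfies $\sum_{j<k}g_j^2\le s_k^2$ for all $k$.

Fix one member, and run the method with the answers $g_ju+h_j\hat w_j+\xi_j$. By induction, $w_k$ is then a function of $(g_ju+\xi_j)_{j<k}$. These Gaussian observations have total squared signal at most $s_k^2$, so they can be simulated from one observation $s_ku+\xi$. By Lemma 5.1, this run has a violation with probability $e^{-\Omega(d)}$, uniformly over the set.

*Union bound.* Use the same $u$ and the same noise in all these runs. The modified process coincides with the run indexed by its own coefficient sequence. Its violation probability is therefore at most $d^{O(n)}e^{-\Omega(d)}$, which tends to zero.

The worst-case expected excess risk is thus at least $a-3a^2/(2\beta)$. Rescale the loss and let $c^2$ increase to $\ln3-2/3$. ∎

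## 6 Future Work and Open Problems

**The best single pass.** We have not determined the optimal constant for one gradient per example. It lies between $0.657$ and $1$.

**Averaging and large steps.** Theorem 4.1 treats individual iterates with small constant steps. We do not know whether averaging, or the noise of larger steps, can bring SGM below $\kappa$ without weight decay.

**The value of each epoch.** Our constants are sharp as the number of epochs grows, and our estimates for a fixed number are crude. It would be useful to know the exact constant for two or three epochs, particularly when the examples are shuffled rather than drawn with replacement.

## A Elementary properties of stochastic gradient steps

*Proof of Lemma 2.2.* Let $a_j$ be the mean of $\mathbb E\Phi$ over the last $j$ iterates. Apply (2.2) to the last $j+1$ iterates with $v=w_{T-j}$. This gives
$$
a_{j+1}\le\mathbb E\Phi(w_{T-j})+\frac{\alpha G^2}2=(j+1)a_{j+1}-ja_j+\frac{\alpha G^2}2.
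$$
Hence $a_j\le a_{j+1}+\alpha G^2/(2j)$. Summing over $\ell\le j<m$ gives $a_\ell\le a_m+\frac{\alpha G^2}2(1+\ln\frac m\ell)$. Now bound $a_m$ by (2.2), and use $\mathbb E\Phi(\bar w)\le a_\ell$. ∎

*Proof of Lemma 2.3.* Let $x(t)=\omega(t/\sqrt n)$, so that $\dot x=-\nabla R_S[x]$. Write $g_k=\nabla f(w_k;z_{i_k})$, and interpolate the iterates by $w(t)=w_k-(t-k\alpha)g_k$ for $k\alpha\le t\le(k+1)\alpha$. All gradients have norm at most one, so
$$
\frac12\frac d{dt}\|w(t)-x(t)\|^2\le-\big\langle g_k-\nabla R_S[x(t)],\,w_k-x(t)\big\rangle+2(t-k\alpha).
$$
The first term on the right has nonpositive expectation, because $g_k$ is unbiased and $\nabla R_S$ is monotone. Each step therefore adds at most $2\alpha^2$ to the expected squared distance. Finally, $x(k\alpha)=\omega(t_k)$ and $2k\alpha^2=2\eta t_k$. ∎
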